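\documentclass[11pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^{\star}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf The Statistical Limit of Projection-Free Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free algorithms solve constrained least squares up to its statistical precision. The sample size this requires is governed by the statistical dimension $\delta$ of the constraint set, although far fewer samples may determine the parameter. We find the price, in oracle calls, of using fewer. In Gaussian linear regression with $n$ samples, noise level $\nu$ and target error $t$, let $n_t=nt^2/(t^2+\nu^2)$. When $n_t\leqslant\delta$ and the local entropy is negligible, the optimal worst-case number $T$ of linear oracle calls satisfies
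\[
 n_t+2\log T=(1+o(1))\,\delta .
\]
The upper bound is attained on every convex set by a randomized Frank-Wolfe method. The lower bound is unconditional and also covers projections and arbitrary convex minimization. We further show that \emph{every} convex set has submodels on which this trade-off is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
A structured parameter in high dimension is usually estimated by solving
\begin{equation}\label{ls}
 \min_{\theta\in K}\ \norm{y-X\theta}^2
\end{equation}
over a convex set $K$, such as a ball of a regularizer. The Frank-Wolfe (FW) algorithm accesses $K$ only through a linear oracle (LO), so one implementation serves all constraint sets. \citet{lqx} studied conditional gradient sliding for such problems under restricted strong convexity. Like \citet{anw}, they stop at the statistical error of the minimizer, since solving (\ref{ls}) more accurately does not improve the estimate.

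However, the error of (\ref{ls}) need not be the limit of the model. The former is controlled by a Gaussian width and the latter by an entropy, and the two can differ polynomially in the dimension. An algorithm with a linear oracle is also free to perturb, reweight or aggregate, and to ignore (\ref{ls}) altogether. We therefore ask what accuracy \emph{any} estimator can reach with $n$ samples and $T$ oracle calls.

\textbf{Related Work:} Noiseless convex recovery has a phase transition when $n$ equals the statistical dimension \citep{crpw,almt}. For the noisy error see \citet{stojnic,oth,chatterjee}. The time-data trade-offs of \citet{cj,ors} lie above this transition, where extra samples buy speed. We treat the region below it. Known LO lower bounds, such as \citet{lan,jaggi,gl}, concern optimization error and are polynomial in the accuracy.

Least squares can miss the minimax rate \citep{bm,chatterjee}, which is attained by searching over packings \citep{birge,mendelson,neykov23}. \citet{pn} ask for a general tractable replacement. \citet{neykov25,neykov26} gives one for certain type-2 bodies and for symmetric norms. The first of these papers also constructs a body on which minimax estimation is hard under a low-degree conjecture, and this is the closest earlier result that we know. Our lower bounds are in the oracle model. They need no conjecture, they identify the exponent of the cost, and they apply to submodels of every convex set.

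Several ingredients are borrowed. Hiding a spike in a ball is the device of \citet{brieden} for diameter approximation. Selection from local packings follows \citet{birge,neykov23}. Compensating for a weak signal by subexponential search is familiar from sparse PCA \citep{dkwb}. Our geometric lemma follows the approach of \citet{mp}.

\textbf{Contributions:} Informally, our results are the following.
\begin{itemize}
\item On every convex set, error $t$ is reached with about $\exp((\delta-n_t)_+/2)$ runs of FW, provided the sample size is large relative to the local entropy. The number of calls does not depend on the ambient dimension (Theorem \ref{upper}).
\item The exponent is optimal, including the constant $1/2$, even with projections (Theorem \ref{lower}). In particular, the phase transition of convex recovery is a sharp computational threshold for general oracle methods.
\item Every convex set $\Omega$ has submodels that require $n_t+\log T$ to reach the statistical dimension of $\Omega$, up to logarithmic factors (Theorem \ref{every}).
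\end{itemize}

\section{Problem Setup}
We write $\norm{\cdot}$ for the Euclidean norm and $B$ for its unit ball. For a subspace $E$, let $B_E=B\cap E$, let $P_E$ be the orthogonal projection, and let $g_E$ be a standard Gaussian vector in $E$. The Gaussian width of $S$ is $w(S)=\E\sup_{v\in S}\inner{g}{v}$. A set is $s$-separated if its pairwise distances exceed $s$. Logarithms are natural, and $c,C$ are positive absolute constants.

\textbf{Assumptions.} The set $K\subset\R^p$ is compact and convex, and $\ts\in K$. We observe
\[
 y=X\ts+\nu\xi ,
\]
where $X\in\R^{n\times p}$ and $\xi\in\R^n$ have independent standard Gaussian entries, $n\geqslant1$, and $\nu\geqslant0$ is known.

\textbf{Oracles.} A \emph{linear oracle} returns a minimizer over $K$ of a given linear function. A \emph{convex oracle} returns the least-norm minimizer over $K$ of a given convex function $\R^p\to\R$. One convex call can perform a linear call, a projection, or any convex empirical risk minimization. A \emph{$T$-call estimator}, for $T\geqslant1$, is a measurable randomized procedure that sees $(X,y)$, makes at most $T$ adaptive calls, and outputs some $\hat\theta\in\R^p$. Its other computations are free. It may know the class to which $K$ belongs.

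\textbf{Statistical dimension and entropy.} Fix a target error $t>0$ and a resolution $\eta\in(0,1/10]$. Define the effective sample size and the local statistical dimension by
\[
 n_t=\frac{nt^2}{t^2+\nu^2},\qquad
 \delta_t(K,\theta)=\frac{w\big((K-\theta)\cap tB\big)^2}{t^2}.
\]
The local entropy $H_t(K,\theta)$ is the logarithm of the largest size of an $\eta t$-separated subset of $(K-\theta)\cap3tB$. Shrinking towards $\theta$ shows that $\delta_t$ and $H_t$ are non-increasing in $t$. As $t\to0$, $\delta_t$ tends to the statistical dimension of the tangent cone, up to an additive error of at most $1$.

\subsection{Example: Matrix Regression}
Let $\Omega_q$ be the unit Schatten-$q$ ball in $\R^{d\times d}$, with $1\leqslant q<2$. The nuclear norm ball used by \citet{lqx} is the case $q=1$. At a fixed error level, the entropy of $\Omega_q$ is $\mathcal O(d)$, while its squared width has order $d^{3-2/q}$. These agree for the nuclear norm and separate for every $q>1$. Corollary \ref{matrix} shows that the width determines what oracle methods can do efficiently on subsets of $\Omega_q$.

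\section{Theoretical Results}
The algorithm supplies the missing information by guessing. Suppose $\norm{x-\ts}\leqslant R$. The random point $x+(R/b)g$ is as useful as a real observation $\ts+(R/b)g$ with probability about $e^{-b^2/2}$, and such an observation is worth $b^2$ effective samples. We try many guesses and choose among the results by validation.

\textbf{Parameter Specification.} The inputs are $t$, $\eta$, a guessing budget $b\geqslant0$, a diameter bound $D>t$, and an entropy bound $H$. Set
\begin{gather*}
 a=\sqrt{n_t},\qquad M=\sqrt{a^2+b^2},\qquad
 J=\Big\lceil\frac{\log(D/t)}{-\log(1-\eta)}\Big\rceil,\qquad R_j=t(1-\eta)^{j-J},\\
 u=\sqrt{2\log(600J)},\qquad N=\lceil u^2/\bar\Phi(b)\rceil,\qquad Q=\lceil132(n+b^2)D^2/t^2\rceil,\\
 n'=\lceil C\eta^{-2}(H+u^2)(1+\nu^2/t^2)\rceil,
\end{gather*}
where $\bar\Phi(b)=\PP(N(0,1)>b)$. The subproblems have objective
\begin{equation}\label{smooth}
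 \tilde F_{x,g}(\theta)=\sqrt{a^2\norm{y-X\theta}^2+(tM/2)^2}+\frac{b^2}{2R}\norm{\theta-x}^2-b\inner{g}{\theta}.
\end{equation}

\begin{algorithm}[ht]
\caption{Frank-Wolfe with Guessed Observations}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialize:} Obtain $\theta_0\in K$ with one LO call.
\FOR{$j=1$ to $J$}
\STATE Let $R=R_{j-1}$ and $x=\theta_{j-1}$.
\FOR{$i=1$ to $N$}
\STATE Draw $g\sim N(0,I_p)$. Run $Q$ steps of FW on $\tilde F_{x,g}$ over $K$.
\STATE Record the last iterate as a candidate if it is within $2R$ of $x$.
\ENDFOR
\STATE Let $\mathcal N$ be a maximal $\eta R$-separated set of candidates ($\{x\}$ if none).
\STATE Let $\theta_j\in\mathcal N$ minimize the squared error on $n'$ fresh samples.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Suppose $\operatorname{diam}K\leqslant D$, $H_t(K,\ts)\leqslant H$, $\delta_t(K,\ts)\leqslant\delta$, and
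\begin{equation}\label{cond}
 (1-7\eta)\sqrt{n_t+b^2}\ \geqslant\ \sqrt\delta+15u/\eta .
\end{equation}
Then Algorithm \ref{alg} satisfies $\norm{\theta_J-\ts}\leqslant t$ with probability at least $0.9$. It uses $n+Jn'$ samples, and its number of LO calls is
\[
 \mathcal O\Big(e^{b^2/2}\,(1+b)(n+b^2)\,Ju^2\,\frac{D^2}{t^2}\Big).
\]
If $b=0$, a single run of $Q$ steps has the same guarantee, without validation samples or an entropy bound.
\end{theorem}

\textbf{Remarks:} For $b=0$, the equation $n_t=\delta$ gives $t^2=\nu^2\delta/(n-\delta)$, the known precise bound for constrained least squares \citep{oth}. The new case is $b>0$. Some entropy condition is then unavoidable, by Fano's inequality. The next theorem shows that (\ref{cond}) is sharp even when the entropy is a constant.

\begin{theorem}\label{lower}
Suppose $p\geqslant C\delta/\eta^2$ and
\begin{equation}\label{condlow}
 (1+3\eta)\sqrt{n_t+2\log T}+17\ \leqslant\ \sqrt\delta .
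\end{equation}
For every $T$-call estimator with a convex oracle, there are a norm ball $K\subset\R^p$ of diameter at most $3t$ and a point $\ts\in K$ such that
\[
 \delta_s(K,\ts)\leqslant\delta,\qquad H_s(K,\ts)\leqslant\log(7/\eta)\qquad\text{for all }s>0,
\]
and $\|\hat\theta-\ts\|>t$ with probability at least $0.9$.
\end{theorem}

\begin{corollary}\label{law}
Let $T^\star$ be the least $T$ such that, in every dimension, some $T$-call estimator using $n$ samples in total has error at most $t$ with probability at least $0.9$ whenever $\operatorname{diam}K\leqslant D$, $\delta_t(K,\ts)\leqslant\delta$ and $H_t(K,\ts)\leqslant H$. Consider any sequence of parameters with $\eta\to0$, $D\geqslant3t$, $H\geqslant\log(7/\eta)$ and
\[
 J(H+\log J)=o(\eta^2n_t),\qquad \log(nJD/t)=o(\eta^2\delta).
\]
Then, for both the linear and the convex oracle,
\[
 \log T^\star=\tfrac12(\delta-n_t)_++o(\delta).
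\]
\end{corollary}

\textbf{Remarks:} To leading order in the exponent, each missing noiseless measurement multiplies the number of calls by $\sqrt e$. Projections do not change this exponent.

Corollary \ref{law} is a worst-case statement over sets with given $\delta$ and $H$. One might hope that knowing the type of structure would remove the obstruction. We now fix an arbitrary set $\Omega$, known to the estimator.

\textbf{Definition.} A \emph{submodel} of $\Omega\subset\R^p$ is a compact convex set in $\R^p$ that is congruent to a subset of an orthogonal projection of $\Omega$. Projecting corresponds to restricting the covariates to a subspace. Put
\[
 \bar\delta=w\big((\Omega-\Omega)\cap tB\big)^2/t^2 .
\]

\begin{theorem}\label{every}
Let $\Omega\subset\R^p$ be any compact convex set, with diameter $D\geqslant t$.
\begin{enumerate}
\item[(a)] If $\bar\delta\geqslant C\log^4(2p)\,(n_t+\log2T)$, then for every $T$-call estimator with a convex oracle there are a submodel $K$ and $\ts\in K$ such that $\|\hat\theta-\ts\|>t/30$ with probability at least $0.9$.
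\item[(b)] If $\Omega$ is a norm ball and $\bar\delta\geqslant C\log^4(2p)\log(2T)\,(n_t+\log2T)$, the same holds with $K$ a subset of an orthogonal image of $\Omega$ itself.
\item[(c)] Every submodel $K$ and every $\theta\in K$ satisfy $\delta_t(K,\theta)\leqslant C\bar\delta\log(2D/t)$. Moreover, $H_t(K,\theta)$ is at most the logarithm of the $\eta t$-packing number of $\Omega$.
\end{enumerate}
\end{theorem}

\textbf{Remarks:} Suppose the sample size covers the validation cost in Theorem \ref{upper} and $T$ covers its polynomial overhead. By (a) and (c), the condition $n_t+\log T\gtrsim\bar\delta$ is then necessary and sufficient, up to logarithmic factors, for error of order $t$ on all submodels. So for every convex set, polynomially many calls cannot improve the Gaussian-width sample size of least squares on its submodels by more than logarithmic factors.

\begin{corollary}\label{matrix}
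Fix $1\leqslant q<2$ and $t\leqslant1/5$, and let $\nu\leqslant1$. Let $K$ range over convex sets congruent to subsets of $\Omega_q$. There is $C'=C'(q,t)$ such that error $t$ is attained with probability $0.9$ using either
\begin{itemize}
\item $C'd^{3-2/q}$ samples and $C'd^{3-2/q}$ LO calls, or
\item $C'd$ samples and $\exp(C'd^{3-2/q})$ LO calls.
\end{itemize}
No estimator attains it if $n+\log T\leqslant c\,d^{3-2/q}$.
\end{corollary}

\section{Conclusions}
For estimators that access the constraint through an oracle, the statistical dimension must be paid for by samples or by the logarithm of the number of calls. We found the exact rate of exchange when the entropy is negligible, and showed that it governs the submodels of every convex set up to logarithmic factors. The lower bounds do not apply to methods that exploit an explicit description of $K$. We do not know the sharp exponent when the entropy is comparable to $n_t$, or the best power of $\log p$ in Theorem \ref{every}.

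\newpage
\appendix
\begin{center}\textbf{\LARGE Supplemental Material}\end{center}

\section{Proof overview}
The theorems rest on three lemmas. The first analyzes a subproblem whose guess is centered at the true parameter. Let
\[
 F_{x,g}(\theta)=a\norm{y-X\theta}+\frac{b^2}{2R}\norm{\theta-x}^2-b\inner{g}{\theta},
\]
so that $F_{x,g}\leqslant\tilde F_{x,g}\leqslant F_{x,g}+tM/2$.

\begin{lemma}\label{guided}
Suppose $\delta_t(K,\ts)\leqslant\delta$, (\ref{cond}) holds and $R\geqslant t$. Let $g\sim N(0,I_p)$ be independent of the data. With probability at least $1-25e^{-u^2/2}$, every $\theta\in K$ with $F_{\ts,g}(\theta)\leqslant\min_KF_{\ts,g}+tM$ satisfies $\norm{\theta-\ts}<(1-3\eta)R$.
\end{lemma}

The second lemma hides the parameter from the oracle. Let $E$ be a subspace of dimension $k$, let $r,R>0$, and put
\begin{equation}\label{prior}
 \ts=Rg_E/\sqrt k,\qquad K^\star=\conv(rB_E\cup\{\pm\ts\}).
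\end{equation}
Given a $T$-call estimator, its \emph{reference run} uses data generated from $\ts$ and the convex oracle of $rB_E$. Let $v_1,\dots,v_T$ be the answers in this run, padding with dummy calls if necessary.

\begin{lemma}\label{hide}
Suppose $r\sqrt k/R\geqslant\sqrt{n_R+2\log T}+14$. With probability at least $0.99$, the following holds. For every compact convex $K\subseteq K^\star$ containing $v_1,\dots,v_T$, the run with the oracle of $K$ equals the reference run, and
\[
 \|\hat\theta-\ts\|^2\geqslant\norm{\ts}^2-r^2 .
\]
\end{lemma}

The third lemma finds, in any convex set, a ball carrying nearly all of its width. We write $\norm{\cdot}_L$ for the norm with unit ball $L$.

\begin{lemma}\label{ball}
Let $\Omega$ be as in Theorem \ref{every} and $L=(\Omega-\Omega)\cap tB$. There are a subspace $V$ of dimension $k$ and a number $r_0\in(0,t]$ such that
\[
 r_0\sqrt k\geqslant\frac{c\,t\sqrt{\bar\delta}}{\log^2(2p)},\qquad \E\norm{g_V}_L\leqslant\frac{\sqrt k}{r_0}.
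\]
If $k\geqslant2$, there is also a subspace $V_1$ of dimension $\lfloor k/2\rfloor$ such that $P_{V_1}\Omega$ contains a translate of $cr_0B_{V_1}$.
\end{lemma}

We use Gaussian concentration and the inequalities of Bernstein, Sudakov and Chevet \citep{vershynin}, together with the following results.

\textbf{(F1) Gaussian min-max theorem} \citep{gordon,toh}. Let $S\subset\R^p$ and $S'\subset\R^n$ be compact, let $\psi$ be continuous, and let $g'\in\R^p$ and $h\in\R^n$ be independent standard Gaussian vectors. Put
\begin{align*}
 \Phi&=\min_{\Delta\in S}\max_{v\in S'}\ \inner{v}{X\Delta}+\psi(\Delta,v),\\
 \phi&=\min_{\Delta\in S}\max_{v\in S'}\ \norm{\Delta}\inner{h}{v}-\norm{v}\inner{g'}{\Delta}+\psi(\Delta,v).
\end{align*}
Then $\PP(\Phi<z)\leqslant2\PP(\phi\leqslant z)$ for all $z$. If $S,S'$ are convex and $\psi$ is convex-concave, then also $\PP(\Phi>z)\leqslant2\PP(\phi\geqslant z)$.

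\textbf{(F2) Rate of FW} \citep{jaggi}. If $f$ is convex and $\Delta^T\nabla^2f(\theta)\Delta\leqslant\Gamma$ for $\theta\in K$ and $\Delta\in K-K$, then $Q$ steps of FW have optimality gap at most $2\Gamma/Q$.

\textbf{(F3) Gaussian vectors in normed spaces} \citep{pisier}. Let $\norm{\cdot}_L$ be a norm on $\R^p$. If $v:\R^p\to L$ is measurable and $A=\E[v(g)g^T]$, then $\E\norm{Ag}_L\leqslant C\log(2p)$. This is Pisier's $K$-convexity bound. Also, $(\E\norm{g_E}_L^q)^{1/q}\leqslant C\sqrt q\,\E\norm{g_E}_L$ for $q\geqslant2$.

\textbf{(F4) Volume inequalities} \citep{agm}. A convex body $W\subset\R^k$ satisfies $\vol(W-W)\leqslant4^k\vol W$ (Rogers-Shephard). If $W$ is symmetric, then $\vol W\cdot\vol W^\circ\leqslant(\vol B)^2$ (Blaschke-Santal\'o). If $W\supseteq B$ is symmetric and $\vol W\leqslant32^k\vol B$, then some section of $W$ by a subspace of dimension $\lfloor k/2\rfloor$ lies in $CB$ (volume ratio theorem).

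\section{Proof of Lemma \ref{guided}}
\begin{proof}
Put $s=(1-3\eta)R$ and $\gamma=1-\eta$. Up to an additive constant, $F_{\ts,g}(\ts+\Delta)$ equals
\[
 G(\Delta)=a\norm{X\Delta-\nu\xi}+\frac{b^2}{2R}\norm{\Delta}^2-b\inner{g}{\Delta}.
\]
Let $S_1=\{\Delta\in K-\ts:\norm{\Delta}=s\}$, $S_2=(K-\ts)\cap\gamma sB$ and $\Phi_i=\min_{S_i}G$. If $S_1$ is empty, the claim follows from the convexity of $K$. Otherwise it suffices to prove
\begin{equation}\label{gap}
 \Phi_1>\Phi_2+tM .
\end{equation}
Indeed, suppose a $tM$-approximate minimizer had norm at least $s$. The segment joining it to the minimizer over $S_2$ would meet $S_1$, and convexity of $G$ would give $\Phi_1\leqslant\Phi_2+tM$.

\textbf{The auxiliary problem.} Fix $\xi$ with $\norm{\xi}\leqslant\sqrt n+u$, which excludes probability at most $e^{-u^2/2}$. Write $a\norm{X\Delta-\nu\xi}=\max_{\norm{v}\leqslant a}\inner{v}{X\Delta-\nu\xi}$. The auxiliary value in (F1) is
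\[
 \phi_i=\min_{\Delta\in S_i}\ a\Big(\big\|\norm{\Delta}h-\nu\xi\big\|-\inner{g'}{\Delta}\Big)_++\frac{b^2}{2R}\norm{\Delta}^2-b\inner{g}{\Delta}.
\]
Let $f(z)=(nz^2+\nu^2\norm{\xi}^2)^{1/2}$. Let $\Psi(\Delta)$ be the last objective with $\|\norm{\Delta}h-\nu\xi\|$ replaced by $f(\norm{\Delta})$, and let $\psi_i=\min_{S_i}\Psi$. Comparing both quantities with $(z^2\norm{h}^2+\nu^2\norm{\xi}^2)^{1/2}$ gives, for $0\leqslant z\leqslant s$,
\[
 \big|\norm{zh-\nu\xi}-f(z)\big|\leqslant s\big|\norm{h}-\sqrt n\big|+2s\big|\inner{h}{\xi/\norm{\xi}}\big| .
\]
The right side is at most $4su$ except with probability $4e^{-u^2/2}$. Moreover, $\psi_i$ is $sM$-Lipschitz in $(g,g')$. Hence $|\phi_i-\E\psi_i|\leqslant5sMu$ except with probability $6e^{-u^2/2}$. Apply (F1) conditionally on $g$ and then integrate over $g$. Since $S_2$ is convex, we obtain
\begin{equation}\label{transfer}
 \Phi_1\geqslant\E\psi_1-6sMu,\qquad\Phi_2\leqslant\E\psi_2+6sMu,
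\end{equation}
except with probability $24e^{-u^2/2}$.

\textbf{Comparison of the two radii.} Let $\Delta\in S_1$, so that $\gamma\Delta\in S_2$, and put $q=\inner{g'}{\Delta}$. We claim that
\begin{equation}\label{pos}
 (f(s)-q)_+-(f(\gamma s)-\gamma q)_+\geqslant\eta\,\big(sf'(\gamma s)-q\big).
\end{equation}
If $f(\gamma s)>\gamma q$, this follows from the convexity of $f$. Otherwise $q\geqslant f(\gamma s)/\gamma\geqslant s\sqrt n\geqslant sf'(\gamma s)$, so the right side is nonpositive while the left side is nonnegative.

Let $\kappa=\gamma s/R\in[1-4\eta,1]$. Using $R\geqslant t$, the bound on $\norm{\xi}$ and $a\leqslant\sqrt n$, we have
\[
 f'(\gamma s)\geqslant\frac{\kappa nR}{(nR^2+\nu^2\norm{\xi}^2)^{1/2}}\geqslant\frac{\kappa a}{1+u/\sqrt n}\geqslant\kappa a-u .
\]
Passing from $\Delta$ to $\gamma\Delta$ decreases the quadratic term by $b^2s^2(1-\gamma^2)/(2R)\geqslant\eta s\kappa b^2$. Together with (\ref{pos}), this yields
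\[
 \Psi(\Delta)-\Psi(\gamma\Delta)\geqslant\eta\big[s(\kappa M^2-au)-\inner{ag'+bg}{\Delta}\big].
\]
The vector $ag'+bg$ has law $N(0,M^2I_p)$. Also $w(S_1)\leqslant R\sqrt\delta=s\sqrt\delta/(1-3\eta)$, because $\delta_R\leqslant\delta_t$. Take $\Delta$ to be the minimizer of $\Psi$ over $S_1$ and take expectations:
\[
 \E\psi_1-\E\psi_2\geqslant\eta sM\Big[(1-4\eta)M-\frac{\sqrt\delta}{1-3\eta}-u\Big]\geqslant14sMu .
\]
The last step uses (\ref{cond}) and $(1-4\eta)(1-3\eta)\geqslant1-7\eta$. By (\ref{transfer}), $\Phi_1-\Phi_2\geqslant2sMu>tM$, which is (\ref{gap}).
\end{proof}

\section{Proof of Lemma \ref{hide}}
\begin{proof}
Fix the random seed of the estimator, and let $v_{T+1}$ be the output of the reference run. Let $z_j\in E$ be the unit vector in the direction of $P_Ev_j$, or a fixed unit vector if $P_Ev_j=0$. All the $z_j$ are functions of $(X,y)$.

\textbf{The posterior.} Given $(X,y)$, the vector $g_E$ is Gaussian with some mean $m$ and covariance $\Sigma\preceq I_E$. Given $X$, the vector $m$ has law $N(0,I_E-\Sigma)$. The nonzero eigenvalues of $I_E-\Sigma$ are $\lambda_i/(\lambda_i+\nu^2k/R^2)$, where the $\lambda_i$ are the nonzero eigenvalues of $XP_EX^T$. There are at most $n$ of them. With $\bar\lambda=\norm{XP_E}_F^2/n$, concavity gives
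\[
 \tr(I_E-\Sigma)\leqslant\frac{n\bar\lambda}{\bar\lambda+\nu^2k/R^2}\leqslant n_R\max\{1,\bar\lambda/k\}.
\]
Except with probability $2e^{-8}$, both $\norm{XP_E}_F\leqslant\sqrt{nk}+4$ and $\norm{m}\leqslant\sqrt{\tr(I_E-\Sigma)}+4$ hold. In that case $\norm{m}\leqslant\sqrt{n_R}+8$.

Let $\hat m=m/\norm{m}$, which is defined almost surely. Let $z_j'$ be the normalized component of $z_j$ orthogonal to $\hat m$, or zero if that component vanishes. Given $(X,y)$, the variables $\inner{\hat m}{g_E}-\norm{m}$ and $\inner{z_j'}{g_E}$ are centered Gaussians of variance at most one. By a union bound, with total probability at least $0.99$,
\[
 |\inner{\hat m}{g_E}|\leqslant\sqrt{n_R}+12,\qquad\max_{j\leqslant T+1}|\inner{z_j'}{g_E}|\leqslant\sqrt{2\log T}+5 .
\]
Since $z_j$ is a unit vector in the span of $\hat m$ and $z'_j$,
\[
 |\inner{z_j}{g_E}|\leqslant\big(\inner{\hat m}{g_E}^2+\inner{z_j'}{g_E}^2\big)^{1/2}\leqslant\sqrt{n_R+2\log T}+13 .
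\]
The hypothesis now gives
\begin{equation}\label{miss}
 |\inner{z_j}{\ts}|<r\qquad\text{for all }j\leqslant T+1 .
\end{equation}

\textbf{The two runs agree.} Assume (\ref{miss}), and let $f$ be the $j$th query of the reference run. We claim that $v_j$ minimizes $f$ over $K^\star$. Let $\theta\in K^\star\setminus\{v_j\}$. If $\norm{v_j}=r$, then (\ref{miss}) gives $\inner{v_j}{\theta-v_j}<0$. So, whether or not $\norm{v_j}=r$, the point $v_j+\epsilon(\theta-v_j)$ lies in $rB_E$ for small $\epsilon>0$. Convexity then gives $f(\theta)\geqslant f(v_j)$.

Thus $v_j$ also minimizes $f$ over $K$. The least-norm minimizer over $K$ has norm at most $\norm{v_j}$, so it lies in $rB_E$ and must equal $v_j$. By induction the runs agree. Finally, $\|\hat\theta-\ts\|$ is at least the distance from $\ts$ to the line spanned by $z_{T+1}$, and (\ref{miss}) gives the stated bound.
\end{proof}

\section{Proof of Lemma \ref{ball}}
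\begin{proof}
We work in the span of $L$. Let $v(g)$ maximize $\inner{g}{\cdot}$ over $L$, and put $A=\E[v(g)g^T]$. Then $\tr A=w(L)=t\sqrt{\bar\delta}$. The singular values $s_1\geqslant s_2\geqslant\cdots$ of $A$ sum to at least $w(L)$. Hence $ks_k\geqslant w(L)/(1+\log p)$ for some $k$.

Let $V$ be the span of the first $k$ left singular vectors. Since $AA^T\succeq s_k^2P_V$, the vector $Ag$ is distributed as $s_kg_V$ plus an independent centered Gaussian. By Jensen's inequality and (F3),
\[
 \E\norm{g_V}_L\leqslant\frac{\E\norm{Ag}_L}{s_k}\leqslant\frac{Ck\log^2(2p)}{w(L)} .
\]
Let $\omega$ be uniform on the unit sphere of $V$, and put $r_0=1/(2\E\norm{\omega}_L)$. Then $r_0\leqslant t$ because $L\subseteq tB$. Also $\E\norm{g_V}_L=\E\norm{g_V}/(2r_0)$, with $\sqrt k/2\leqslant\E\norm{g_V}\leqslant\sqrt k$. This proves the two inequalities in the lemma.

From now on, volumes and polars are taken in $V$. By Markov's inequality, $r_0\omega\in L$ with probability at least $1/2$. So $G=L\cap r_0B_V$ has at least half the volume of $r_0B_V$. Put $W=P_V\Omega$, and note that $G\subseteq W-W$.

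We next pass to a symmetric subset of $W$. Since $\int_W\vol(W\cap(2x-W))\,dx=2^{-k}(\vol W)^2$, there is $x_0\in W$ such that $Z=(W-x_0)\cap(x_0-W)$ satisfies
\[
 \vol Z\geqslant2^{-k}\vol W\geqslant8^{-k}\vol(W-W).
\]
The function $z\mapsto\vol(G\cap(z+Z))$ has integral $\vol G\cdot\vol Z$ and vanishes outside $2(W-W)$. So it is at least $16^{-k}\vol G$ at some $z$. The sets $r_0B_V\cap(\pm z+Z)$ have equal volume, and their Minkowski average lies in $r_0B_V\cap Z$. The Brunn-Minkowski inequality therefore gives
\[
 \vol(r_0B_V\cap Z)\geqslant32^{-k}\vol(r_0B_V).
\]
Put $Y=B_V\cap r_0^{-1}Z$. Then $Y^\circ\supseteq B_V$, and $\vol Y^\circ\leqslant32^k\vol B_V$ by (F4). The volume ratio theorem gives a subspace $V_1\subseteq V$ of dimension $\lfloor k/2\rfloor$ with $Y^\circ\cap V_1\subseteq CB$. By polarity, $P_{V_1}Y\supseteq C^{-1}B_{V_1}$. Since $x_0+r_0Y\subseteq P_V\Omega$, the proof is complete.
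\end{proof}

\section{Proof of Corollary \ref{law} and Corollary \ref{matrix}}
\subsection{Proof of Corollary \ref{law}}
\begin{proof}
The assumptions imply $\delta\to\infty$, $u^2/\eta^2=o(\delta)$ and $Jn'=o(n)$. Reserve $Jn'$ samples for validation. The remaining samples have effective size $\tilde n=(1-o(1))n_t$. Condition (\ref{cond}) holds with
\[
 b^2=\Big(\frac{(\sqrt\delta+15u/\eta)^2}{(1-7\eta)^2}-\tilde n\Big)_+\leqslant(\delta-n_t)_++o(\delta).
\]
Theorem \ref{upper} then gives $\log T^\star\leqslant b^2/2+o(\delta)$. Conversely, the instances of Theorem \ref{lower} belong to the class, so (\ref{condlow}) must fail for $T=T^\star$. This gives $2\log T^\star\geqslant(1-o(1))\delta-n_t$, and also $\log T^\star\geqslant0$.
\end{proof}

\subsection{Proof of Corollary \ref{matrix}}
\begin{proof}
A Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$. By H\"older's inequality, $w(\Omega_q)\leqslant2d^{3/2-1/q}$, so $\delta_t\leqslant4d^{3-2/q}/t^2$. Each matrix in $\Omega_q$ is within Frobenius distance $\ell^{1/2-1/q}$ of its best rank-$\ell$ approximation. Matrices of rank at most $\ell$ in the Frobenius unit ball have an $\epsilon$-net of log-size at most $C\ell d\log(C/\epsilon)$ \citep{cp}. With $\eta=1/10$, it follows that $H_t\leqslant C'(q,t)d$. The two upper bounds follow from Theorem \ref{upper}, with $b=0$ and with $b$ a large multiple of $d^{3/2-1/q}$ respectively.

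For the lower bound, apply Lemma \ref{hide} with $E=\R^{d\times d}$, $R=1/2$ and $r=d^{1/2-1/q}/8$. Its hypothesis holds if $c$ is small, which also forces $d$ to be large. Hence $\norm{\ts}\in[1/4,1]$ with probability at least $0.99$. The set $\Omega_q$ contains $rB$ and a rank-one matrix of unit norm, so on this event $K^\star$ is congruent to a subset of $\Omega_q$. Thus, with probability at least $0.98$, the instance is admissible and the error is at least $\sqrt3/8>1/5$. Averaging over $\ts$ gives a fixed instance on which the estimator fails.
\end{proof}

\section{Proof of Theorem \ref{upper}}
\begin{proof}
\textbf{Accuracy of the subproblems.} Since $\delta_D\leqslant\delta_t$, we have $w(K-\ts)\leqslant D\sqrt\delta$. By Chevet's inequality and concentration, except with probability $e^{-u^2/2}$,
\[
 \sup_{\Delta\in K-K}\norm{X\Delta}\leqslant2D(\sqrt n+\sqrt\delta+u)\leqslant4D\sqrt{n+b^2},
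\]
where we used $\sqrt\delta+u\leqslant M$. The Hessian of (\ref{smooth}) is at most $(2M/t)X^TX+(M^2/t)I$. So (F2) applies with $\Gamma=33M(n+b^2)D^2/t$, and $Q$ steps give a gap of at most $tM/2$. Every run of FW therefore ends at a $tM$-approximate minimizer of $F_{x,g}$. If $b=0$, this function does not depend on $(x,g)$, and Lemma \ref{guided} with $R=t$ proves the last claim of the theorem.

\textbf{Some guess succeeds.} Given $(X,y)$, let $A_j$ be the set of $g$ for which the conclusion of Lemma \ref{guided} holds with $R=R_{j-1}$. By Markov's inequality, except with probability $50Je^{-u^2/2}$ over the data, every $A_j$ has Gaussian measure at least $1/2$. Fix data for which this holds and the subproblems are accurate. The sets $A_j$ do not depend on the iterates, so the data can be reused in all rounds.

We show by induction that $\norm{\theta_j-\ts}\leqslant R_j$. This holds for $j=0$ because $R_0\geqslant D$. In round $j$, put $v=b(x-\ts)/R$, so that $\norm{v}\leqslant b$. Expanding the square shows that
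\[
 F_{x,g}=F_{\ts,g+v}+\text{const}.
\]
By the Neyman-Pearson lemma, among sets of $N(0,I)$-measure at least $1/2$, the $N(v,I)$-measure is smallest for a half-space through the origin. Hence $\PP(g+v\in A_j)\geqslant\bar\Phi(b)$. Except with probability $e^{-u^2}$, one of the $N$ runs therefore ends within $(1-3\eta)R$ of $\ts$. That point is recorded, so $\mathcal N$ contains a point $\ts+\Delta$ with $\norm{\Delta}\leqslant(1-2\eta)R$. All of $\mathcal N$ lies in $K\cap(\ts+3RB)$, so $|\mathcal N|\leqslant e^{H}$.

\textbf{Validation.} Let $\ts+\Delta'\in\mathcal N$ satisfy $\norm{\Delta'}>(1-\eta)R=R_j\geqslant t$. On a fresh sample with covariate $z$ and noise $\nu\xi_0$, its loss exceeds that of $\ts+\Delta$ by
\[
 \inner{z}{\Delta'-\Delta}\big(\inner{z}{\Delta'+\Delta}-2\nu\xi_0\big).
\]
This variable has mean $\norm{\Delta'}^2-\norm{\Delta}^2\geqslant\eta\norm{\Delta'}^2$. As a product of two Gaussians, it has subexponential norm at most $C\norm{\Delta'}(\norm{\Delta'}^2+\nu^2)^{1/2}$. By Bernstein's inequality, its sum over $n'$ samples is nonpositive with probability at most
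\[
 \exp\big(-c\eta^2n't^2/(t^2+\nu^2)\big)\leqslant e^{-H-u^2}.
\]
A union bound over $\mathcal N$ completes the induction step.

\textbf{Failure probability and LO complexity.} The total failure probability is at most $53Je^{-u^2/2}<0.1$. The algorithm makes $1+JNQ$ calls, and $\bar\Phi(b)\geqslant ce^{-b^2/2}/(1+b)$.
\end{proof}

\section{Proof of Theorem \ref{lower} and Theorem \ref{every}}
\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Use (\ref{prior}) with $E=\R^p$, $R=(1+\eta)t$ and $r=(\sqrt\delta-1)t/\sqrt p$, and take $K=K^\star$. Since $n_R\leqslant(1+\eta)^2n_t$, condition (\ref{condlow}) implies the hypothesis of Lemma \ref{hide}. The bound on $p$ gives $r\leqslant\eta t/12$. It also gives, with probability at least $0.99$,
\begin{equation}\label{len}
 (1+\eta/2)t\leqslant\norm{\ts}\leqslant3t/2 .
\end{equation}
So with probability at least $0.98$, (\ref{len}) holds and the error exceeds $t$. By averaging, some fixed $\ts$ satisfying (\ref{len}) has failure probability at least $0.9$.

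For this $\ts$, the set $K$ is a norm ball of diameter at most $3t$. The set $K-\ts$ lies in the circular cone generated by $rB-\ts$, whose half-angle has sine $\rho=r/\norm{\ts}\leqslant r/t$. Thus a point of $(K-\ts)\cap sB$ has a component of length at most $s$ along the axis and at most $\rho s$ across it. This gives $\sqrt{\delta_s}\leqslant1+\rho\sqrt p\leqslant\sqrt\delta$.

Likewise, $(K-\ts)\cap3sB$ lies within $3\rho s\leqslant\eta s/4$ of an axial segment of length $3s$. An $\eta s$-separated subset projects to an $\eta s/2$-separated subset of that segment. It therefore has at most $1+6/\eta\leqslant7/\eta$ points.
\end{proof}

\subsection{Proof of Theorem \ref{every}}
\begin{proof}
Take $L,V,k,r_0,V_1$ from Lemma \ref{ball}, and let $R=t/12$. Since $r_0\leqslant t$, the hypotheses of (a) and (b) make $k$ larger than any prescribed constant. Translate $\Omega$ so that one of its diameters is the segment between $\pm(D/2)e$, with $\norm{e}=1$. For a norm ball no translation is needed. Every $x\in\Omega$ then satisfies $|\inner{x}{e}|\leqslant D/2$.

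\textbf{Part (a).} Put $V_2=V_1\cap e^\perp$ and $E=V_2\oplus\R e$, so that $\dim E\geqslant\lfloor k/2\rfloor$. The set $P_{V_2}\Omega$ contains a ball $x_1+cr_0B_{V_2}$. For each $x$ in this ball, there is $h\in[-D/2,D/2]$ with $x+he\in P_E\Omega$. The points $-he$ and $h'e$ also lie in $P_E\Omega$, for any $|h'|\leqslant D/2$. Averaging these three points shows that
\[
 P_E\Omega\ \supseteq\ x_1/3+(cr_0/3)B_{V_2}+[-D/6,D/6]\,e .
\]
Let $r=\min\{cr_0/3,R/4\}$, which is at least a constant multiple of $r_0$, and use (\ref{prior}). Whenever $\norm{\ts}\leqslant2R$, the set $K^\star$ is congruent to a subset of this cylinder, so it is a submodel. Moreover,
\[
 \frac{r\sqrt{\dim E}}{R}\geqslant\frac{c\sqrt{\bar\delta}}{\log^2(2p)}\geqslant\sqrt{n_R+2\log T}+14 ,
\]
so Lemma \ref{hide} applies. With probability at least $0.98$, we have $R/2\leqslant\norm{\ts}\leqslant2R$ and the error is at least $\sqrt3R/4>t/30$. Averaging over $\ts$ proves (a).

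\textbf{Part (b).} Put $V_2=V\cap e^\perp$, $E=V_2\oplus\R e$ and $r=c_1r_0/\sqrt{\log2T}$, where $c_1$ is a small constant. In particular $r\leqslant R/4$. The hypothesis of Lemma \ref{hide} holds as in (a). Given $\ts$, draw $U$ independently of the data, uniformly among orthogonal maps that fix $E^\perp$ pointwise and send $e$ to $\ts/\norm{\ts}$. Let $K=K^\star\cap U\Omega$. If $\norm{\ts}\leqslant2R$, then $\ts\in K$.

It remains to show that $K$ contains the reference answers $v_j\in rB_E$. Condition on $\ts$, the data and the seed. Then $U^Tv_j=\alpha e+\beta\omega$, where $|\alpha|,|\beta|\leqslant r$ and $\omega$ is uniform on the unit sphere of $V_2$. The norm and direction of $g_{V_2}$ are independent, and $\E\norm{g_{V_2}}_L\leqslant\E\norm{g_V}_L$. So (F3) and Lemma \ref{ball} give, for $q\geqslant2$,
\[
 (\E\norm{\omega}_L^q)^{1/q}\leqslant\frac{C\sqrt q\,\E\norm{g_{V_2}}_L}{\sqrt{k-1}}\leqslant\frac{C\sqrt q}{r_0}.
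\]
Take $q=\log(100T)$. If $c_1$ is small, Markov's inequality gives $r\norm{\omega}_L\leqslant1/4$ except with probability $0.01/T$. Since $L\subseteq2\Omega$, we then have $\beta\omega\in\Omega/2$. Also $\alpha e\in\Omega/2$, so $v_j\in U\Omega$. Thus all the answers lie in $K$ with probability at least $0.99$. We conclude as in (a), averaging over $(\ts,U)$.

\textbf{Part (c).} We may assume $K\subseteq P\Omega$ for an orthogonal projection $P$. A separated subset of $K$ lifts to a separated subset of $\Omega$, which proves the entropy bound.

For $s\geqslant t$ and $x\in\Omega$, the set $(\Omega-x)\cap2sB$ has width at most $2s\sqrt{\bar\delta}$. By Sudakov's inequality, it has an $s$-net of size at most $e^{C\bar\delta}$. Iterating over dyadic scales gives a $t$-net $\mathcal M\subseteq\Omega$ with $\log|\mathcal M|\leqslant C\bar\delta\log(2D/t)$. Since $\Omega\subseteq\mathcal M+L$,
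\[
 (K-\theta)\cap tB\ \subseteq\ \big((P\mathcal M-\theta)\cap2tB\big)+PL .
\]
The right side has width at most $2t\sqrt{2\log|\mathcal M|}+t\sqrt{\bar\delta}$, which proves the bound on $\delta_t(K,\theta)$.
\end{proof}

\end{document}
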